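# Minimax rates for the index of a recurrent event model whose link depends on the covariate history

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-index model for the mean of a censored recurrent event process with a terminal event and time-dependent covariates. The link is an unknown functional of the whole past of the index. The covariates form a non-degenerate Itô process, recorded continuously over the study period, and censoring is independent. Suppose that the link has smoothness $\beta$, that the leading effect of the index passes through $\nu$ time integrations with $\beta>2\nu+1$, and that the average of this effect is bounded away from zero. We prove that the minimax rate for the index is $n^{-(s-2\nu)/(2s+2)}$. Here $s=\beta-1$ for a general volatility, and $s=\alpha+\beta$ for additive noise with an unknown drift of smoothness $\alpha$. The exponent does not depend on the number of covariates. The optimal estimators are normalized sums over the event times, and they keep their rate when an unobserved frailty drives both the covariates and the events.

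## 1. Introduction

Asthma attacks, hospital admissions and equipment breakdowns recur, are stopped by a terminal event, and respond to exposures that change over time. When several exposures are recorded, one wishes to know which combination of them matters without specifying how it acts.

Let $N^*(t)$ count the events that occur by time $t$ and no later than the terminal event. For a vector $Z$ of baseline covariates, Bouaziz, Geffray and Lopez (2010) proposed the model
$$E[N^*(t)\mid Z]=\mu(t,\theta_0'Z),\tag{1.1}$$
with $\mu$ unknown. It contains the Cox and accelerated failure time (AFT) models and leaves the terminal event unspecified. They estimate $\theta_0$ at rate $n^{-1/2}$ by smoothing in the single variable $\theta'Z$.

With time-dependent covariates, this reduction to one variable breaks down. Write $U(t)=\theta_0'Z(t)$. Suppose that the event rate among survivors is $f(t,U(t))$ and that the hazard of the terminal event is $g(t,U(t))$. Both depend on the current index only, yet
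$$E[dN^*(t)\mid Z]=f(t,U(t))\exp\Big\{-\int_0^t g(u,U(u))\,du\Big\}dt\tag{1.2}$$
depends on its entire past. So does the AFT mean $\mu_0(\int_0^te^{U(u)}du)$. The counterpart of (1.1) is therefore
$$E[dN^*(t)\mid Z]=\lambda\big(t,(\theta_0'Z(u))_{u\le t}\big)\,dt,\tag{1.3}$$
where $\lambda$ is an unknown functional of a path.

Model (1.3) contains nonparametric regressions on any number of linear functionals of the past. The lower bounds of Stone (1982) thus exclude every polynomial rate for $\lambda$, even if $\theta_0$ is known. The question is what can still be learned about $\theta_0$.

We answer it for continuously recorded Itô covariates, independent censoring, and an index whose leading effect has a nonzero average. The index can be estimated at a polynomial rate, and we determine the minimax rate up to constants (Theorems 1 and 2). Its exponent is free of the number of covariates and stays below $1/2$ at every finite smoothness. With additive noise, the smoothness of the link and that of the covariate drift add up. The upper bounds allow an unobserved confounder, while the lower bounds hold without one. An unrestricted memory is therefore exactly as costly as unmeasured confounding.

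The closest models restrict either the link or the memory:

- Ghosh and Lin (2002) and Cortese and Scheike (2026) use a multiplicative mean, and Lin, Wei and Ying (1998) use a time change.
- Huang, Qin and Wang (2010) allow time-dependent covariates, frailty and informative censoring in a Cox-type model.
- Jiang and Wang (2011) have an unknown link, which depends on time and on the current index.
- Chen, Hall and Müller (2011) reduce a path to finitely many linear functionals.

We know of no earlier rate for the index in (1.3).

Several ideas are borrowed. Our estimators are average derivative estimators in the spirit of Powell, Stock and Stoker (1989). They compare times within a subject, as in Farrington (1995), and rely on confounding being weak at high frequencies, as in Guan et al. (2023). Gaussian integration by parts was used for index models by Brillinger (1983) and for sensitivities of path functionals by Fournié et al. (1999). Our smoothness classes are based on functional Taylor expansions (Dupire, 2019; Buckdahn, Ma and Zhang, 2015). One lower bound uses correlated random perturbations of two nuisance parameters, following Robins and Ritov (1997) and Robins et al. (2009). The main new tool is a fixed function of a Brownian path that cancels the Taylor polynomials of the link and of the covariate likelihood together, so that neither has to be estimated.

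Section 2 presents the models and the estimators, and Section 3 the results. Examples are given in Section 4. The longer proofs are in Section 6.

## 2. Model assumptions and methodology

### 2.1 Regression models with a path-dependent link

The study period is $[0,1]$. Let $D$ be the terminal time, $C$ the censoring time, $T=D\wedge C$ and $N(t)=N^*(t\wedge C)$. The covariate $Z$ is a continuous process in $\mathbb R^d$, $d\ge2$. It is external and is recorded on all of $[0,1]$. We observe $n$ independent copies of $(T,1\{D\le C\},N,Z)$.

Each subject may also carry an unobserved variable $\xi$, with values in any standard Borel space. All functionals below are jointly measurable in their arguments, including $\xi$. We write
$$\|z\|_t=\sup_{u\le t}|z(u)|,\qquad If(r)=\int_0^rf(u)\,du,\qquad \Delta_tz=z(t+\cdot)-z(t).$$

A *monomial* of a scalar or vector path $x$ is an expression
$$P(r,x)=x(r)^{m_0}\int_{0<r_1<\dots<r_k<r}x(r_1)^{m_1}\cdots x(r_k)^{m_k}\,dr_1\cdots dr_k,$$
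where $k\ge0$ and the $m_i$ are multi-indices. Its *weight* is $|P|=2k+\sum_i|m_i|$. Time counts twice, as in Brownian scaling. For instance $I^\nu x$ has weight $2\nu+1$.

A functional $F(t,z)$ is *nonanticipating* if it depends on $z$ only through its restriction to $[0,t]$.

**Definition.** Let $\gamma\ge0$. A nonanticipating functional $F$ belongs to $\mathcal H(\gamma,L)$ if there are nonanticipating coefficients $F_P$, $|P|<\gamma$, such that $|F(t,z)|$ and all $|F_P(t,z)|$ are at most $Le^{L\|z\|_t}$, and
$$\Big|F(t+r,z)-\sum_{|P|<\gamma}F_P(t,z)P(r,\Delta_tz)\Big|\le Le^{L\|z\|_{t+r}}\big(\sqrt r+\|\Delta_tz\|_r\big)^\gamma\tag{2.1}$$
for all continuous $z$ and $0\le t\le t+r\le1$.

This condition only describes how $F$ evolves when the path is continued. The coefficients may depend on the past in any measurable way. For $\gamma=0$ it is only a growth condition.

Fix an integer $\nu\ge0$ and numbers $\beta>2\nu+1$, $\alpha\ge0$, $L\ge1$, $\kappa>0$.

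**Assumption 1.** There are a unit vector $\theta_0$ and functionals $\lambda(\cdot,\cdot\,;\xi)\in\mathcal H(\beta,L)$ of a scalar path such that
$$E[N^*(t)\mid Z,\xi]=\int_0^t\lambda(u,\theta_0'Z;\xi)\,du.$$

We abbreviate the integrand to $\lambda(u)$, and do the same for its coefficients.

**Assumption 2.** Among the monomials of weight at most $2\nu+1$ that depend on the path, only $I^\nu x$ occurs in the expansion of $\lambda$. Its coefficient $\dot\lambda$ satisfies $\int_0^1E\dot\lambda(t)\,dt\ge\kappa$.

For $\nu=0$ the first requirement is void, and $\dot\lambda$ is the instantaneous effect of the index. The case $\nu=1$ describes a purely cumulative effect. The second requirement is the usual condition of a nonzero average derivative. It also fixes the sign of $\theta_0$.

**Assumption 3.** $C$ is independent of $(N^*,D,Z,\xi)$, $\mathbb P(C=D)=0$, and $\mathbb P(T>1)\ge1/L$.

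**Assumption 4.** $E\exp(|Z(0)|^2/L)\le L$ and $E[N^*(1)\,dN^*(t)\mid Z]\le Le^{L\|Z\|_1}dt$.

Nothing else is assumed about the dependence between events, or between $N^*$ and $D$. We consider two models for the covariates. In both, $W$ is a Brownian motion for a filtration in which $\xi$ and $Z(0)$ are known at time zero.

**Model 1: general volatility.**
$$dZ(t)=b_t\,dt+\sigma_t\,dW(t),$$
where $b$ and $\sigma$ are unknown progressively measurable processes, $|b_t|\le L(1+\|Z\|_t)$, and the eigenvalues of $\sigma_t\sigma_t'$ lie in $[1/L,L]$.

**Model 2: additive noise.** This is Model 1 with $\sigma_t$ the identity matrix and $b_t=b(t,Z;\xi)$, where the components of the unknown functional $b(\cdot,\cdot\,;\xi)$ belong to $\mathcal H(\alpha,L)$.

An unknown constant volatility reduces to Model 2 by a linear change of variables, since $\sigma\sigma'$ is the quadratic variation of one path.

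Let $\mathcal P_1$ and $\mathcal P_2$ be the sets of laws that satisfy Assumptions 1–4 in the two models. Put
$$s=\begin{cases}\beta-1&\text{in Model 1},\\ \alpha+\beta&\text{in Model 2}.\end{cases}\tag{2.2}$$
In both cases $s>2\nu$. The letter $K$ denotes constants that depend only on the fixed parameters, including $d$. By Gronwall's lemma and the exponential inequality for martingales, $E\exp(\|Z\|_1^2/K)\le K$.

### 2.2 Estimation procedure

#### 2.2.1 Heuristics for the weighting process

On a short window $[t,t+h]$, consider the rescaled path
$$x_{t,h}(r)=h^{-1/2}\{Z(t+hr)-Z(t)\},\qquad0\le r\le1.$$
By (2.1), the event rate on this window is close to a combination of finitely many known functions of $x_{t,h}$. The past and $\xi$ only affect the coefficients. One term is $h^{\nu+1/2}\dot\lambda(t)\,\theta_0'I^\nu x_{t,h}(r)$, and we extract it with an $\mathbb R^d$-valued test function $\psi(r,x)$.

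Averaging over the position of the window gives the weighting process
$$\Psi_h(u)=\frac1h\int_0^{1-h}\psi\Big(\frac{u-t}h,x_{t,h}\Big)1\{t\le u\le t+h\}\,dt.$$
Let $G$ be the distribution function of $C$ and $\hat G$ its Kaplan–Meier estimator. We correct for censoring with the rescaled process of Bouaziz et al. (2010), $d\hat Y_i(u)=dN_i(u)/\{1-\hat G(u-)\}$. The estimator is
$$\hat A_h=\frac1{nh^{\nu+1/2}}\sum_{i=1}^n\int_0^1\Psi_{h,i}(u)\,d\hat Y_i(u),\qquad\hat\theta_h=\frac{\hat A_h}{|\hat A_h|}.\tag{2.3}$$
If $\hat A_h=0$, we take any unit vector. It remains to define $\psi$.

#### 2.2.2 The case of a general volatility

We use least squares within the window. Let $\mathbf P(r,x)$ be the vector of $d$-variate monomials of weight less than $\beta$, and let $\Gamma(x)=\int_0^1\mathbf P\mathbf P'\,dr$. Let $\mathsf S$ select the $d$ coordinates that correspond to the components of $I^\nu x$. For a small constant $\tau>0$, set
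$$\psi(r,x)=\mathsf S\,\Gamma(x)^{-1}\mathbf P(r,x)\tag{2.4}$$
if all eigenvalues of $\Gamma(x)$ exceed $\tau$, and $\psi=0$ otherwise.

#### 2.2.3 The case of additive noise

Here $\psi$ must also cancel the effect of the drift. Let $x$ be a standard Brownian motion in $\mathbb R^d$, and let $\mathcal R$ be the set of its functionals with a finite Wiener chaos expansion. Fix orthonormal functions $e_1,e_2,\dots$ in $C_c^\infty(0,1)$, and put
$$g_j=\int_0^1e_j\,dx,\qquad\phi_j=(-1)^{\nu+1}e_j^{(\nu+1)}.$$

We use the following standard facts (Janson, 1997). The set $\mathcal R$ is an algebra of variables with finite moments of all orders. For each $m$, the path $x^\perp=x-\sum_{j\le m}g_jIe_j$ is independent of the standard Gaussian vectors $g_1,\dots,g_m$. An element of $\mathcal R$ is a polynomial in these vectors, with coefficients that are functions of $x^\perp$. Its gradient $\nabla_j$ with respect to $g_j$ belongs to $\mathcal R^d$ and does not depend on $m$.

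Let $\mathcal A\subset\mathcal R$ be the finite set of variables $\int_0^1P\,dx^l$ and $\int_0^1P\tilde P\,dr$, where $1\le l\le d$ and $P,\tilde P$ are $d$-variate monomials of weight less than $\alpha$. Consider the linear system
$$\sum_{j=1}^mc_j\nabla_jA=0\qquad(A\in\mathcal A),\tag{2.5}$$
$$\sum_{j=1}^mc_j\int_0^1\phi_j(r)P(r,x)\,dr=0\qquad(|P|<\beta),\tag{2.6}$$
where $P$ is again $d$-variate. The number of scalar equations does not depend on $m$, and we take $m$ larger than this number.

The system then has a nonzero solution in $\mathcal R^m$. This is clear if its matrix vanishes almost surely. Otherwise, take a minor of the largest order $k$ that is not almost surely zero, and adjoin one column. Let $c$ consist of the signed $k\times k$ minors of the resulting $k\times(k+1)$ matrix, completed by zeros. Each equation is the expansion of a determinant of order $k+1$, which vanishes almost surely.

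Normalize $c$ so that $E\sum_jc_j^2=1$, and set
$$\psi(r,x)=\sum_{i,j=1}^m\phi_i(r)\{c_ic_jg_j-\nabla_j(c_ic_j)\}.\tag{2.7}$$
We fix a Borel version of this function. It depends only on $(d,\alpha,\beta,\nu)$.

## 3. Asymptotic results

We first describe the bias on one window. We then derive the rate of (2.3) and state its optimality. The last two subsections treat the choice of $h$, dependent censoring, and a known drift.

### 3.1 The main lemma

**Lemma 1.** *Consider a law in $\mathcal P_1$, with $\psi$ given by (2.4) and $\tau$ small enough, or a law in $\mathcal P_2$, with $\psi$ given by (2.7). Put*
$$m_{t,h}=E\int_0^1\psi(r,x_{t,h})\lambda(t+hr)\,dr.$$
*There is $h_0>0$ such that, for $h\le h_0$ and $0\le t\le1-h$:*

1. *$|v'm_{t,h}|\le Kh^{(s+1)/2}$ for every unit vector $v$ orthogonal to $\theta_0$;*
2. *$|h^{-\nu-1/2}\theta_0'm_{t,h}-E\dot\lambda(t)|\le\kappa/3$;*
3. *$E\big(\int_0^1|\psi(r,x_{t,h})|^2dr\big)^2\le K$.*

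*The constants $\tau$, $h_0$ and $K$ can be chosen uniformly over the class.*

The proof is in Section 6.2. The error along $\theta_0$ may be much larger than the error orthogonal to it. The normalization in (2.3) removes the former.

### 3.2 Rate of convergence of $\hat\theta_h$

**Theorem 1.** *Let $\beta>2\nu+1$ and $\alpha\ge0$, let $\mathcal P$ be $\mathcal P_1$ or $\mathcal P_2$, and take $\psi$ as in Lemma 1. For $h\le h_0$,*
$$\sup_{\mathcal P}E|\hat\theta_h-\theta_0|\le K\big\{h^{s/2-\nu}+(nh^{2\nu+1})^{-1/2}\big\}.\tag{3.1}$$
*In particular, $h=n^{-1/(s+1)}$ gives the rate $n^{-(s-2\nu)/(2s+2)}$.*

*Proof.* Let $\tilde A_h$ be defined as $\hat A_h$ with $G$ in place of $\hat G$. By Assumptions 1 and 3,
$$E\tilde A_h=h^{-\nu-1/2}\int_0^{1-h}m_{t,h}\,dt.$$
Put $a_h=\theta_0'E\tilde A_h$. After decreasing $h_0$ if necessary, Lemma 1 and Assumption 2 give
$$a_h\ge\kappa/2,\qquad|E\tilde A_h-a_h\theta_0|\le Kh^{s/2-\nu}.$$

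Let $V=\int_0^1|\Psi_h|\,dN^*$. By the Cauchy–Schwarz inequality and Assumption 4,
$$EV^2\le E\Big[N^*(1)\int_0^1|\Psi_h|^2dN^*\Big]\le LE\Big[e^{L\|Z\|_1}\int_0^{1-h}\!\!\int_0^1|\psi(r,x_{t,h})|^2dr\,dt\Big].$$
This is at most $K$ by part 3 of the lemma. Hence $E|\tilde A_h-E\tilde A_h|\le K(nh^{2\nu+1})^{-1/2}$.

The inequality of Bitouzé, Laurent and Massart (1999) states that, for an absolute constant $K_0$ and all $y>0$,
$$\mathbb P\Big(\sqrt n\sup_t\mathbb P(D>t)\,|\hat G(t)-G(t)|>y\Big)\le2.5\,e^{-2y^2+K_0y}.$$
Thus $E\|\hat G-G\|_1^2\le K/n$, where the norm is the supremum over $[0,1]$. Outside an event of probability at most $K/n$, we have $\|\hat G-G\|_1\le1/(2L)$, and therefore
$$|\hat A_h-\tilde A_h|\le2L^2\|\hat G-G\|_1\,h^{-\nu-1/2}\,\frac1n\sum_{i=1}^nV_i.$$
The right-hand side has expectation at most $K(nh^{2\nu+1})^{-1/2}$. We conclude with the inequality
$$|\hat\theta_h-\theta_0|\le2\min\{1,|\hat A_h-a_h\theta_0|/a_h\}.\qquad\square$$

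### 3.3 Optimality of the rate

**Theorem 2.** *Let $d\ge2$, $\beta>2\nu+1$ and $\alpha\ge0$. Suppose that $L$ is large enough and $\kappa$ is small enough. For $\mathcal P=\mathcal P_1$ or $\mathcal P_2$, there is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde\theta}\ \sup_{\mathcal P}E|\tilde\theta-\theta_0|\ge c\,n^{-(s-2\nu)/(2s+2)},$$
*where the infimum is over all estimators. The bound already holds without $\xi$, and with no censoring or terminal event during the study. Moreover:*

1. *In Model 1, it holds when $Z$ is a fixed and known diffusion.*
2. *In Model 2, for any fixed $q$, it holds over links whose first $q$ Fréchet derivatives in the path, for the supremum norm, are bounded independently of $n$. If $\alpha>0$, the same can be required of the drift. The constant $c$ then depends on $q$.*

The proof is in Section 6.3. The two lower bounds have different causes. In Model 1 the volatility of the index can reveal other covariates, and our construction uses a link, merely measurable in the past, that responds to this volatility. In Model 2 no two subjects have similar histories, so a smooth function of the past can act as a hidden confounder.

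### 3.4 Adaptive choice of $h$

Suppose that $\nu$ and upper bounds $\bar\alpha\ge\alpha$, $\bar\beta\ge\beta$ are known, and construct $\psi$ from $(\bar\alpha,\bar\beta)$. It satisfies every identity used in Section 6.2 for $(\alpha,\beta)$, so (3.1) still holds.

Let $v_h=(nh^{2\nu+1})^{-1/2}$, and let $h$ range over the powers of two in $[1/n,1/2]$. Define $\hat h$ as the largest $h$ such that
$$|\hat\theta_h-\hat\theta_{h'}|\le v_{h'}\log^2n\quad\text{for all }h'\le h.$$
This is the method of Lepski (1990).

**Proposition 1.** *Under the conditions of Theorem 1, uniformly over the class, with probability at least $1-K/\log n$,*
$$|\hat\theta_{\hat h}-\theta_0|\le Kn^{-(s-2\nu)/(2s+2)}\log^2n.$$

*Proof.* Let $h^*$ be a grid point within a factor two of $n^{-1/(s+1)}$. For large $n$ and $h\le h^*$, (3.1) gives $E|\hat\theta_h-\theta_0|\le Kv_h$. By Markov's inequality and a union bound, with the stated probability,
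$$|\hat\theta_h-\theta_0|\le\tfrac12v_h\log^2n\quad\text{for all }h\le h^*.$$
Then $\hat h\ge h^*$, and so $|\hat\theta_{\hat h}-\theta_0|\le\frac32v_{h^*}\log^2n$. $\square$

### 3.5 Dependent censoring and known drift

When the index has an instantaneous effect, the rate of Model 1 does not require independent censoring.

**Proposition 2.** *Consider Model 1 with $\nu=0$, $\beta>1$ and Assumption 4. Suppose that*
$$E[dN(t)\mid Z,\xi]=\lambda(t,\theta_0'Z;\xi)\,\bar G(t)\,dt,\qquad\bar G(t)=\exp\Big\{-\int_0^t\gamma(u,Z;\xi)\,du\Big\}.$$
*Here $\lambda\in\mathcal H(\beta,L)$, the functional $\gamma\ge0$ belongs to $\mathcal H((\beta-2)_+,L)$, and $\int_0^1E[\dot\lambda(t)\bar G(t)]dt\ge\kappa$. Then (3.1) holds for the estimator (2.3)–(2.4) with $N_i$ in place of $\hat Y_i$.*

This covers a censoring time that is independent of $(N^*,D)$ given $(Z,\xi)$, with an unknown hazard $\gamma$. The hazard may depend on the frailty and on the history of every covariate, and it is never estimated.

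*Proof.* By Lemma 2 below, $\lambda\bar G$ belongs to $\mathcal H(\beta,K)$ as a functional of $Z$. The expansion of $\bar G$ has no term of weight one. The term of weight one in the product is therefore $\bar G(t)\dot\lambda(t)\theta_0'x(r)$. For $\nu=0$, the proof of Lemma 1 in Model 1 uses only this term and the remainder bound. It applies to $\lambda\bar G$, and so does the proof of Theorem 1, without the Kaplan–Meier step. $\square$

In Model 2, the loss of the rate $n^{-1/2}$ is entirely due to the unknown drift.

**Proposition 3.** *In $\mathcal P_2$, suppose that $b$ is known and does not involve $\xi$. Divide $\psi(r,x_{t,h})$ by*
$$\ell_{t,h}=\exp\Big\{\int_t^{t+h}b_u'\,dZ(u)-\frac12\int_t^{t+h}|b_u|^2du\Big\}.$$
*For a fixed and small enough $h$, the resulting estimator satisfies $E|\hat\theta_h-\theta_0|\le Kn^{-1/2}$.*

The proof is at the end of Section 6.2.

## 4. Examples

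The smoothness statements in this section follow from Lemma 2.

*Terminal event.* Consider (1.2), where $f$ and $g$ are bounded with bounded derivatives, or are of Cox form with smooth baselines. The link belongs to every class $\mathcal H(\beta,L)$ for a suitable $L$. With $\nu=0$,
$$\dot\lambda(t)=\partial_Uf(t,U(t))\exp\Big\{-\int_0^tg(u,U(u))\,du\Big\}.$$
Assumption 2 holds for some $\kappa$ if $\partial_Uf>0$.

*Accelerated time.* The AFT rate is $e^{U(t)}\mu_0'(\int_0^te^U)$. If $\mu_0'$ is bounded with bounded derivatives, it has every smoothness, with $\nu=0$ and $\dot\lambda=\lambda$.

*Cumulative effects.* The rate $\lambda_0(\int_0^te^U)$ has $\nu=1$ and $\dot\lambda(t)=e^{U(t)}\lambda_0'(\int_0^te^U)$. The value $\nu=1$ also arises in (1.2) when the covariates act only on the terminal event.

The table gives some minimax rates. The value $\beta=2$ corresponds to one derivative in time and two in the current index.

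| Effect | $\beta$ | Model 1 | Model 2, $\alpha=0$ | Model 2, $\alpha=2$ |
|---|---|---|---|---|
| instantaneous, $\nu=0$ | 2 | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-2/5}$ |
| instantaneous, $\nu=0$ | 4 | $n^{-3/8}$ | $n^{-2/5}$ | $n^{-3/7}$ |
| cumulative, $\nu=1$ | 4 | $n^{-1/8}$ | $n^{-1/5}$ | $n^{-2/7}$ |

## 5. Conclusion

With time-dependent covariates, a terminal event turns the link of a single-index mean model into a functional of a path. Under Assumptions 1–4 and for Itô covariates, the index still has a polynomial rate of estimation. We have found this rate for all $\alpha\ge0$ and $\beta>2\nu+1$.

The results require a continuous covariate record, including just after an individual's follow-up ends. The constants depend on $d$. The function (2.7) was designed to attain the rate, and we have not studied its finite-sample behaviour. Discretely sampled covariates and limit distributions are not treated here.

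## 6. Appendix

### 6.1 Discussion of the smoothness classes

**Lemma 2.** *The following statements hold, up to a change of the constant $L$.*

1. *The classes $\mathcal H(\gamma,L)$ decrease with $\gamma$ and are stable under sums and products. Time integration maps $\mathcal H(\gamma,L)$ into $\mathcal H(\gamma+2,L)$.*
2. *For $\gamma\ge1$, they are stable under composition with a bounded function that has bounded derivatives on an interval containing the range.*
3. *Let $F=\sum_{j\ge0}F_j$ be a finite sum. Suppose that, for $0\le l\le\lceil\gamma/2\rceil$, the derivatives $\partial_t^lF_j(t,z)$ exist along every path, are nonanticipating, and are bounded by $\delta_j2^{j(l-\gamma/2)}$, where $\sum_j\delta_j\le1$. Then $F\in\mathcal H(\gamma,2)$, with an expansion in powers of $r$ only.*

*In parts 1 and 2, the expansion is obtained by the corresponding formal operation.*

*Proof.* Put $\varrho=\sqrt r+\|\Delta_tz\|_r$. A monomial is bounded by $\varrho^{|P|}$, and $\varrho\le1+2\|z\|_{t+r}$. Hence terms of weight at least $\gamma$ can be absorbed in the remainder.

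A product of two monomials is a sum of monomials whose weight is the sum of the two weights, as one sees by ordering the integration variables. The integral of a monomial is a monomial whose weight is larger by two. This proves part 1.

For $\gamma\ge1$, the increment of $F$ is at most $Ke^{K\|z\|_{t+r}}\varrho$. Part 2 then follows from Taylor's formula and part 1.

Part 3 is immediate for $\gamma=0$. Otherwise let $l=\lceil\gamma/2\rceil$. The Taylor remainder of $F_j$ after degree $l-1$ is at most
$$2\delta_j2^{-j\gamma/2}\min\{(2^jr)^l,(2^jr)^{l-1}\}\le2\delta_jr^{\gamma/2}.\qquad\square$$

### 6.2 Proof of Lemma 1

Write $x=x_{t,h}$. By (2.1) and scaling,
$$\lambda(t+hr)=\sum_{|P|<\beta}h^{|P|/2}\lambda_P(t)P(r,\theta_0'x)+\mathcal E(r),\tag{6.1}$$
where
$$|\mathcal E(r)|\le Le^{L\|Z\|_{t+h}}h^{\beta/2}(1+\|x\|_1)^\beta.$$
All moments of $\|x\|_1$ are uniformly bounded. Hence $\sup_r|\mathcal E(r)|$ is of order $h^{\beta/2}$ in every $\mathbb L^p$.

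#### Model 1

We first show that the matrix $\Gamma$ is invertible. The argument is a form of the uniqueness of expansions along rough paths; see Friz and Shekhar (2013).

**Lemma 3.** *Let $M$ be a continuous martingale started at zero, such that $d[M]_r=\Sigma_rdr$ and the eigenvalues of $\Sigma_r$ lie in $[1/L,L]$. Almost surely, the functions $P(\cdot,M)$ are linearly independent on $[0,1]$.*

*Proof.* We define two operations on formal linear combinations of monomials. For $1\le l\le d$, let $\partial_l$ differentiate the factor $x(r)^{m_0}$ in its $l$th coordinate. Let $\partial_0$ differentiate the iterated integral in $r$. Thus $\partial_0$ sends the monomial with indices $(m_0;m_1,\dots,m_k)$ to the one with indices $(m_0+m_k;m_1,\dots,m_{k-1})$, and to zero if $k=0$. Both operations lower the weight.

Almost surely, $M$ is Hölder of order $2/5$. Almost surely also, along a fixed sequence of partitions, the discrete covariations of all pairs of monomials converge to their Itô covariations. Fix such a path. By bilinearity, every combination $F$ has quadratic variation
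$$\int_0^1\sum_{k,l=1}^d\partial_kF\,\Sigma_r^{kl}\,\partial_lF\,dr.$$

Suppose that $F$ vanishes along the path. Then so does every $\partial_lF$, $l\ge1$, and by the same argument so does every $\partial_k\partial_lF$, $k,l\ge1$. Taylor's formula now gives
$$0=F(r+u,M)-F(r,M)=u\,\partial_0F(r,M)+o(u)+O(|M(r+u)-M(r)|^3).$$
The last term is $o(u)$, so $\partial_0F$ vanishes along the path too.

Take a formally nonzero $F$ that vanishes along the path and whose largest weight is minimal. Then $\partial_lF$ is formally zero for $0\le l\le d$. The conditions for $l\ge1$ force $m_0=0$ in every term. On the nonconstant monomials with $m_0=0$, the map $\partial_0$ is injective. Hence $F$ is a nonzero constant, which is a contradiction. $\square$

The laws of the martingales in Lemma 3 form a weakly compact set. They are tight by Kolmogorov's criterion. They are characterized by the properties that $M$ is a martingale and that, for unit $v$, the processes $(v'M)^2-r/L$ and $Lr-(v'M)^2$ are submartingales. These properties pass to weak limits by uniform integrability.

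Let $\Omega$ be the event that all eigenvalues of $\Gamma(x)$ exceed $\tau$. We claim that $\mathbb P(\Omega^c)\to0$ as $(h,\tau)\to0$, uniformly over $t$ and $\mathcal P_1$. Indeed, $x$ is such a martingale plus a drift of order $\sqrt h$. If the claim failed along a sequence, a subsequence of the laws of $x$ would converge to a law in the compact set. Since $\Gamma$ is continuous for the supremum norm, it would be singular with positive probability under the limit. This contradicts Lemma 3.

Now expand each $P(r,\theta_0'x)$ in (6.1) into $d$-variate monomials. Only $I^\nu(\theta_0'x)$ contributes to the coordinates selected by $\mathsf S$. Therefore
$$\int_0^1\psi(r,x)\lambda(t+hr)\,dr=1_\Omega\,h^{\nu+1/2}\dot\lambda(t)\,\theta_0+\int_0^1\psi(r,x)\mathcal E(r)\,dr.$$
Moreover $\int_0^1|\psi|^2dr\le d/\tau$, which gives part 3. The last integral has expected norm at most $Kh^{\beta/2}=Kh^{(s+1)/2}$, which gives part 1.

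For part 2, choose $\tau$ and $h_0$ so that $E[1_{\Omega^c}|\dot\lambda(t)|]\le\kappa/6$. Then decrease $h_0$ so that $Kh_0^{(\beta-2\nu-1)/2}\le\kappa/6$. $\square$

#### Model 2

The next lemma contains the two cancellations.

**Lemma 4.** *Let $x$ be a standard Brownian motion and let $\psi$ be given by (2.7). For any orthogonal unit vectors $\theta$ and $v$:*

1. *Almost surely, $\int_0^1v'\psi(r,x)P(r,\theta'x)\,dr=0$ for every scalar monomial with $|P|<\beta$, and $\int_0^1\psi(r,x)r^k\,dr=0$ for $2k<\beta$.*
2. *$E[v'\psi(r,x)\,B\,F(\theta'x)]=0$ whenever $B$ is a polynomial in the elements of $\mathcal A$ and $F(\theta'x)$ is square integrable.*
3. *$E\int_0^1\psi(r,x)\,I^\nu(\theta'x)(r)\,dr=\theta$.*

*Proof.* Define the vector-valued operators
$$\mathsf DX=\sum_jc_j\nabla_jX,\qquad\mathsf D^*X=\sum_j\{c_jg_jX-\nabla_j(c_jX)\},$$
and put $\phi(r)=\sum_ic_i\phi_i(r)$. Then $\psi(r,x)=\mathsf D^*\phi(r)$. For $X,Y\in\mathcal R$, the product rule and Gaussian integration by parts give
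$$Y\mathsf D^*X=\mathsf D^*(XY)+X\mathsf DY,\qquad E[Y\mathsf D^*X]=E[X\mathsf DY].\tag{6.2}$$

By the first identity,
$$\int_0^1\psi(r,x)P(r,\theta'x)\,dr=\mathsf D^*\Big(\int_0^1\phi(r)P(r,\theta'x)\,dr\Big)+\int_0^1\phi(r)\,\mathsf DP(r,\theta'x)\,dr.$$
The first term vanishes by (2.6). The second is parallel to $\theta$, and is zero if $P$ does not depend on the path. This proves part 1.

For part 2, condition on $x^\perp$ and on the components of the $g_j$ orthogonal to $v$. This fixes the whole path $\theta'x$. Integration by parts in $v'g_1,\dots,v'g_m$ shows that the expectation equals $E[\phi(r)F(\theta'x)\,v'\mathsf DB]$. By (2.5) and the chain rule, $\mathsf DB=0$.

Finally, $\mathsf D\,I^\nu(\theta'x)=\theta\sum_jc_jI^{\nu+1}e_j$, and $\int_0^1\phi_i\,I^{\nu+1}e_j=\int_0^1e_ie_j$. By the second identity in (6.2), the expectation in part 3 equals $\theta\,E\sum_jc_j^2=\theta$. $\square$

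*Change of measure.* Let $\mathcal G$ be the $\sigma$-field generated by $\xi$ and the restriction of $Z$ to $[0,t]$. Let $\mathbb Q$ be the law that agrees with $\mathbb P$ on $\mathcal G$ and makes $x$ a Brownian motion independent of $\mathcal G$. The moment bounds for $Z$ and $\mathcal E$ also hold under $\mathbb Q$.

For a drift of linear growth, the Girsanov exponential is a martingale and the equation has a unique solution in law (Karatzas and Shreve, 1991, Corollary 3.5.16 and Proposition 5.3.10). Applying this given $\mathcal G$, we obtain, up to time $t+h$,
$$\frac{d\mathbb P}{d\mathbb Q}=\ell=e^S,\qquad S=\sqrt h\int_0^1b_{t+hr}'\,dx(r)-\frac h2\int_0^1|b_{t+hr}|^2dr.$$
For $|p|\le8$ and $h\le h_0$, the Cauchy–Schwarz inequality gives
$$E_{\mathbb Q}\ell^p\le\Big(E_{\mathbb Q}\exp\big\{|2p^2-p|\,hL^2(1+\|Z\|_{t+h})^2\big\}\Big)^{1/2}\le K.\tag{6.3}$$
Since $\sup_r|\psi(r,x)|$ has all its moments under $\mathbb Q$, part 3 of Lemma 1 follows.

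*Expansion of the likelihood.* Let $\bar S$ be obtained from $S$ by replacing $b_{t+hr}$ with its expansion (2.1) at time $t$. If $\alpha=0$, then $\bar S=0$. By the Burkholder–Davis–Gundy inequality, in every $\mathbb L^p(\mathbb Q)$, the variables $S$ and $\bar S$ are of order $\sqrt h$, and $S-\bar S$ is of order $h^{(1+\alpha)/2}$.

Put $k_0=\lceil\alpha\rceil+1$ and $\bar\ell=\sum_{k<k_0}\bar S^k/k!$. Given $\mathcal G$, this is a polynomial in the elements of $\mathcal A$. From (6.3) and the bound $|e^S-\sum_{k<k_0}S^k/k!|\le|S|^{k_0}(1+e^S)$, we get
$$\|\ell-\bar\ell\|_{\mathbb L^4(\mathbb Q)}\le Kh^{(1+\alpha)/2},\qquad\|\ell-1\|_{\mathbb L^4(\mathbb Q)}\le K\sqrt h.\tag{6.4}$$

*The orthogonal component.* Let $v\perp\theta_0$. By part 1 of Lemma 4, the sum in (6.1) contributes nothing to $v'm_{t,h}$. Given $\mathcal G$, the remainder $\mathcal E(r)$ is a function of the path $\theta_0'x$ alone. Part 2 of that lemma therefore gives $E_{\mathbb Q}[v'\psi(r,x)\mathcal E(r)\bar\ell]=0$. Consequently,
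$$v'm_{t,h}=\int_0^1E_{\mathbb Q}\big[v'\psi(r,x)\,\mathcal E(r)\,(\ell-\bar\ell)\big]dr.$$
By Hölder's inequality and (6.4), its absolute value is at most $Kh^{\beta/2}h^{(1+\alpha)/2}=Kh^{(s+1)/2}$.

*The parallel component.* In (6.1), the terms that do not depend on the path are cancelled by part 1 of Lemma 4. By Assumption 2, all other terms except $h^{\nu+1/2}\dot\lambda(t)I^\nu(\theta_0'x)$ have weight at least $2\nu+2$. In this leading term, replacing $\ell$ by $1$ costs at most $Kh^{\nu+1}$. Part 3 of Lemma 4 yields
$$\big|\theta_0'm_{t,h}-h^{\nu+1/2}E\dot\lambda(t)\big|\le K\big(h^{\nu+1}+h^{\beta/2}\big).$$
Since $\beta>2\nu+1$, this proves part 2 of Lemma 1 for small $h_0$. $\square$

*Proof of Proposition 3.* Division by $\ell_{t,h}=\ell$ turns $m_{t,h}$ into an expectation under $\mathbb Q$. By part 2 of Lemma 4 with $B=1$, its component orthogonal to $\theta_0$ is exactly zero. Part 2 of Lemma 1 holds as above, and part 3 follows from (6.3) with $p=-6$. The proof of Theorem 1 then gives (3.1) without its first term. $\square$

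### 6.3 Proof of Theorem 2

#### Common construction

Take $Z(0)=0$, $C=2$, $D=3$ and no $\xi$. All our links take values in $[1/4,3/4]$. Given $Z$, a subject has one event in $dt$ with probability $\lambda(t)dt$, and no event with the remaining probability $1-\int_0^1\lambda$. Assumptions 3 and 4 then hold. If two laws of this form have the same distribution of $Z$ and event densities $\lambda$, $\tilde\lambda$, their squared Hellinger distance is at most
$$K\int_0^1E\{\lambda(t)-\tilde\lambda(t)\}^2dt.\tag{6.5}$$

Let $J$ be the smallest integer with $2^{J(s+1)}\ge n$. For a small constant $\delta>0$, put
$$a=\tfrac12(s/2-\nu)>0,\qquad\epsilon=\delta^22^{-2aJ},$$
$$\theta^0=(1,0,\dots,0)',\qquad\theta^1=(\sqrt{1-\epsilon^2},\epsilon,0,\dots,0)'.$$
Then $\epsilon$ has the order claimed in the theorem, and
$$n\epsilon^22^{-J(2\nu+1)}\le\delta^4.\tag{6.6}$$
We shall construct two priors, supported by laws with indices $\theta^0$ and $\theta^1$, under which the distributions of the sample are at total variation distance at most $1/2$. The two Bayes risks of any estimator then sum to at least $|\theta^0-\theta^1|/2\ge\epsilon/2$, which proves the theorem.

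Fix a nonzero, nonnegative $\chi\in C_c^\infty(1/2,3/4)$, and let $\Phi=\frac12+\frac14\tanh$. For a scalar path $y$, define by integration by parts
$$X_t[y]=\int_0^t\frac{(t-u)^\nu}{\nu!}\,\chi(u)\,dy(u).$$
This is a bounded linear functional of $y$. With $x=\Delta_ty$, the value $X_{t+r}[y]$ is a polynomial in $r$, with coefficients determined by the past, plus
$$I^\nu\big\{\chi(t+\cdot)x-I(\chi'(t+\cdot)x)\big\}(r).$$
Hence $X$ has every smoothness. The only path-dependent term of weight at most $2\nu+1$ in its expansion is $\chi(t)I^\nu x$.

Under the index $\theta^0$ we use a link
$$\lambda^0(t,y)=\Phi\big(\sqrt{1-\epsilon^2}\,X_t[y]+\eta(t,y)\big),\tag{6.7}$$
where $\eta$ will satisfy the conditions of part 3 of Lemma 2 with $\gamma=\beta$. By that lemma, $\lambda^0\in\mathcal H(\beta,L)$ for large $L$. It has the form required in Assumption 2, with $\dot\lambda=\sqrt{1-\epsilon^2}\,\chi(t)\Phi'(\cdot)$. The argument of $\Phi'$ will have a bounded second moment, so Assumption 2 holds for small $\kappa$. The same reasoning applies without the factor $\sqrt{1-\epsilon^2}$, and to averages of such links.

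#### Model 1

Let $Z^l=W^l$ for $l\ge2$, and $dZ^1=(2+\tanh Z^2)^{1/2}dW^1$. Under the index $\theta^1$, take $\lambda^1(t,y)=\Phi(X_t[y])$. Write $Y(t)=X_t[Z^2]$, extended by zero to $t<0$. We construct $\eta$ so that $\eta(t,Z^1)$ is close to $\epsilon Y(t)$.

Choose $\mathsf k\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\nu$. Put $\mathsf k_j(t)=2^j\mathsf k(2^jt)$ for $j\ge0$, and $\mathsf k_{-1}=0$. The $\nu$th derivative of $Y$ is $\int_0^t\chi\,dZ^2$. Taylor's formula therefore gives, for every $p$,
$$\|\mathsf k_j*Y(t)-Y(t)\|_{\mathbb L^p}\le K_p2^{-j(\nu+1/2)}.\tag{6.8}$$
The process $Y_j=(\mathsf k_j-\mathsf k_{j-1})*Y$ satisfies the same bound. Let $\bar Y_j$ be its truncation to $[-T_j,T_j]$, where $T_j=2^{-j(\nu+1/2)+a(J-j)}$.

The left derivative of the quadratic variation of $Z^1$ is $2+\tanh Z^2$. Hence $\bar Y_j$ coincides almost surely with a measurable nonanticipating functional of $Z^1$. We set this functional to zero wherever the limits and integrals that define it do not exist. It is then bounded by $T_j$ on every path. Define
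$$\eta=\epsilon\sum_{j=0}^J(\mathsf k_j+\mathsf k_{j-1})*\bar Y_j.$$
The $l$th time derivative of the $j$th term is nonanticipating. Since $s+1=\beta$, it is bounded by
$$K\epsilon T_j2^{jl}=K\delta^22^{-a(J-j)}2^{j(l-\beta/2)}.$$
Thus part 3 of Lemma 2 applies for small $\delta$.

Without truncation, the sum telescopes to $\epsilon\,\mathsf k_J*\mathsf k_J*Y$. Choose $p$ with $pa>\nu+1/2$. The bound $|Y_j-\bar Y_j|\le|Y_j|^{p+1}T_j^{-p}$ gives
$$\sum_{j\le J}\sup_t\|Y_j(t)-\bar Y_j(t)\|_{\mathbb L^2}\le K\sum_{j\le J}2^{-j(\nu+1/2)-pa(J-j)}\le K2^{-J(\nu+1/2)}.$$
Together with (6.8), this yields
$$E\{\eta(t,Z^1)-\epsilon Y(t)\}^2\le K\epsilon^22^{-J(2\nu+1)}.$$
The two event densities differ by at most $|\eta(t,Z^1)-\epsilon Y(t)|$. By (6.5) and (6.6), the two sample distributions are at total variation distance at most $K\delta^2$. This is at most $1/2$ for small $\delta$.

#### Model 2

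*Step 1: wavelets.* Let $R>s+\nu+1$ be a large integer, to be fixed below. Take a compactly supported orthonormal wavelet basis with $R$ continuous derivatives and $R$ vanishing moments (Daubechies, 1988). Start at a level $j_0$ such that every basis function meeting the support of $\chi$ is supported in $(1/4,1)$. Denote these functions by $\omega_{jk}$, $j\ge j_0$, counting the scaling functions in level $j_0$.

Put $X_{jk}=I^{\nu+1}(\chi\omega_{jk})$. For $0\le l\le R$,
$$\sum_k|\omega_{jk}^{(l)}(t)|\le K2^{j(l+1/2)},\qquad\sum_k|X_{jk}^{(l)}(t)|\le K2^{j(l-\nu-1/2)}.\tag{6.9}$$
Only the second bound with $l\le\nu$ needs an argument. A bounded number of wavelets have $t$ in their supporting interval, and each contributes at most $K2^{-j(\nu-l+1/2)}$. Each of the other $O(2^j)$ contributes at most $K2^{-j(R+1/2)}$, by the vanishing moments.

Set
$$p_j=\delta\,2^{-j(1+\alpha)/2-a(J-j)},\qquad w_j=\epsilon(1+p_j^2)/p_j,\qquad j_0\le j\le J.$$
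Since $s=\alpha+\beta$,
$$p_j2^{j/2}=\delta2^{-j\alpha/2-a(J-j)},\qquad w_j2^{-j(\nu+1/2)}\le2\delta2^{-j\beta/2-a(J-j)}.\tag{6.10}$$
Hence there is $c_0>0$, depending only on $(\alpha,\beta,\nu)$, such that
$$\max_jp_j+\sum_jw_j2^{-j(\nu+1/2)}\le Kn^{-c_0}.\tag{6.11}$$
If $\alpha>0$, we may also require $\sum_jp_j2^{j/2}\le Kn^{-c_0}$. We take $R>3/c_0$.

*Step 2: coefficients determined by the early history.* We may assume $q\ge1$. Put $\rho=n^{-c_0/q}$, and fix $d_0$ such that $n^2\rho^{d_0}\to0$. Let $H(y)\in\mathbb R^{d_0}$ have coordinates $\int f_i\,dy$, where the $f_i\in C_c^\infty(0,1/4)$ are orthonormal. Choose a smooth function $\varpi$, supported in $[-1,1]^{d_0}$, with $\sum_{m\in\mathbb Z^{d_0}}\varpi(\cdot-m)^2=1$.

Let $\zeta^0_{jkm}$ be independent variables with a common finitely supported law whose first $R$ moments are those of $\mathcal N(0,1)$. Such a law is given by Gaussian quadrature. Define
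$$\zeta_{jk}(y)=\sum_m\zeta^0_{jkm}\,\varpi\big(H(y)/\rho-m\big).$$
For fixed $y$, these variables are independent and uniformly bounded. Their first $R$ moments are Gaussian, because cumulants add. As functions of $y$, their first $q$ derivatives are bounded by $K\rho^{-q}$.

*Step 3: the two priors.* Under both priors, only the second coordinate of $Z$ has a drift, namely
$$\sum_{j\le J}p_j\sum_k\zeta_{jk}(Z^1)\,\omega_{jk}(t).$$
Under the index $\theta^0$, we use (6.7) with
$$\eta(t,y)=\sum_{j\le J}w_j\sum_k\zeta_{jk}(y)X_{jk}(t).$$
Under the index $\theta^1$, we use the deterministic link
$$\lambda^1(t,y)=E\,\Phi\big(X_t[y]+\tilde\eta(t)\big),\qquad\tilde\eta(t)=\sum_{j\le J}\frac{w_j}{\sqrt{1+p_j^2}}\sum_k\tilde\zeta_{jk}X_{jk}(t),$$
where the $\tilde\zeta_{jk}$ are independent copies of $\zeta^0_{jkm}$.

The drift and $\eta$ vanish on $[0,1/4]$ and depend only on that part of the path. They are therefore nonanticipating. By (6.9) and (6.10), for small $\delta$, part 3 of Lemma 2 applies to the drift with $\gamma=\alpha$, and to $\eta$ and $\tilde\eta$ with $\gamma=\beta$. Both priors are thus supported by $\mathcal P_2$. The bounds on the Fréchet derivatives in the theorem follow from (6.11), the sentence after it, and $\rho^{-q}=n^{c_0}$.

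*Step 4: reduction to one subject.* The vectors $H(Z_i^1)$ are independent standard Gaussian vectors, independent of the $\zeta^0_{jkm}$. Except with probability at most $Kn^2\rho^{d_0}$, their pairwise distances in the maximum norm exceed $2\rho$. In that case different subjects involve disjoint sets of the variables $\zeta^0_{jkm}$.

Under either prior, the distribution of the sample is therefore within $o(1)$ in total variation of the $n$-fold product of the distribution of one subject.

*Step 5: replacement by Gaussian coefficients.* Fix the path $Z^1$, and put $V_{jk}=\int\omega_{jk}\,dZ^2$. Given $\zeta=(\zeta_{jk}(Z^1))$, the path $Z^2$ and the event have density
$$\prod_{j\le J}\prod_k\exp\big(p_j\zeta_{jk}V_{jk}-p_j^2\zeta_{jk}^2/2\big)\times\begin{cases}\lambda(t)&\text{for an event at }t,\\1-\int_0^1\lambda&\text{for no event.}\end{cases}$$
The reference measure is Wiener measure for $Z^2$, and Lebesgue measure plus one atom for the event.

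The $R$th derivative of this density in one $\zeta_{jk}$ has $\mathbb L^1$ norm at most $Kn^{-Rc_0}$, uniformly over all real values of $\zeta$. Indeed, the $l$th derivative of the Gaussian factor has $\mathbb L^1$ norm at most $Kp_j^l$. The $l$th derivative of the link is bounded by $K(w_j\sup_t|X_{jk}(t)|)^l$. The claim follows from Leibniz's rule and (6.11).

Replace the $\zeta_{jk}$ one at a time by independent standard Gaussian variables, as in Lindeberg's method. Under the second prior, do the same for the $\tilde\zeta_{jk}$, for which the same derivative bound holds. In Taylor's formula, the terms of order less than $R$ cancel. There are $O(2^J)=O(n)$ replacements, so the distribution of one subject changes by at most $Kn^{1-Rc_0}=o(1/n)$ in total variation. Its $n$-fold product changes by $o(1)$.

*Step 6: comparison of the Gaussian versions.* The two resulting laws have the same distribution of $Z$. Given $Z$, the Gaussian coefficients $\zeta_{jk}$ are independent, with means $p_jV_{jk}/(1+p_j^2)$ and variances $1/(1+p_j^2)$. By the choice of $w_j$, the conditional law of $\eta(t)$ is that of
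$$\epsilon\sum_{j\le J}\sum_kV_{jk}X_{jk}(t)+\tilde\eta(t),$$
where $\tilde\eta$ is now Gaussian and independent of $Z$.

On the other hand, Parseval's identity gives
$$X_t[(\theta^1)'Z]=\sqrt{1-\epsilon^2}\,X_t[Z^1]+\epsilon\sum_{j\ge j_0}\sum_kV_{jk}X_{jk}(t).$$
Since $|\Phi'|\le1$, the two event densities given $Z$ differ by at most
$$\epsilon\,\Big|\sum_{j>J}\sum_kV_{jk}X_{jk}(t)\Big|.$$
For $j>J$, the $V_{jk}$ are independent standard Gaussian variables. By (6.9), this difference has second moment at most $K\epsilon^22^{-J(2\nu+1)}$.

By (6.5) and (6.6), the two product laws are at total variation distance at most $K\delta^2$. With Steps 4 and 5, the distributions of the sample under the two priors are at distance at most $K\delta^2+o(1)$. This is at most $1/2$ for small $\delta$ and large $n$. $\square$
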